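# Ruspini Partitions and the Expressive Power of Left-Continuous t-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Ruspini partition is a finite family of fuzzy sets whose membership degrees add up to 1. We ask which t-norm based logics can state this condition, and describe individual partitions, by a single propositional formula. Our first main result characterizes the countable families of closed subsets of unit cubes that are simultaneously definable in the logic of some left-continuous t-norm. Every finite family qualifies. Moreover, given countably many continuous Ruspini partitions, one discontinuous t-norm defines all their ranges, the Ruspini condition itself, and the graphs of addition and multiplication, without truth constants or auxiliary variables. Our second main result concerns left-continuous t-norms whose diagonal is continuous near 1. Such a t-norm expresses the Ruspini condition for three or more fuzzy sets if and only if it is conjugate to the Łukasiewicz t-norm by a rational piecewise linear homeomorphism.

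## 1 Introduction

Let $P=\{f_1,\dots,f_n\}$ be a family of fuzzy sets $f_i\colon[0,1]\to[0,1]$. Its *range* is
$$\operatorname{ran}P=\{(f_1(x),\dots,f_n(x)) : x\in[0,1]\}.$$

**Definition 1.1.** $P$ is a *Ruspini partition* [14] if its range is contained in
$$\Delta_n=\{x\in[0,1]^n : x_1+\dots+x_n=1\}.$$

Suppose that $f_1,f_2,f_3$ measure how far a speed is slow, moderate and fast. By choosing these functions, a designer commits to certain relations among the three propositions, of which the Ruspini condition is one. A many-valued logic records such relations in the *theory* $\Theta_P$, the set of formulas in $X_1,\dots,X_n$ that take value 1 throughout $\operatorname{ran}P$. How much is recorded depends on the logic. At best, a single formula is true exactly on $\operatorname{ran}P$.

We consider the logics of all left-continuous t-norms [5]. A *t-norm* is a commutative, associative, monotone operation $*$ on $[0,1]$ with unit 1. If it is left-continuous, it has the residuum $x\to y=\max\{z : x*z\le y\}$. Formulas are built from variables and $\bot,\top$ by $\&,\to,\wedge,\vee$. These symbols are interpreted as $0,1,*,\to,\min,\max$, respectively.

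**Definition 1.2.** A set $S\subseteq[0,1]^n$ is *$*$-definable* if some formula in $X_1,\dots,X_n$ takes value 1 exactly on $S$. The t-norm *expresses the Ruspini condition for $n$ fuzzy sets* if $\Delta_n$ is $*$-definable.

Codara, D'Antona and Marra [3] posed the general problem of making the logical content of $P$ explicit. They determined the weakening of the Ruspini condition that Gödel logic can express. In [4] they turned to Łukasiewicz logic, which expresses the condition exactly, and axiomatized pseudo-triangular bases; see also Mundici [12]. The definable sets of Łukasiewicz logic are the rational polyhedra. Hence even this logic cannot define the range of the quadratic partition $\{(1-x)^2,\,2x(1-x),\,x^2\}$. Two questions arise. Is Łukasiewicz logic the only t-norm based logic that expresses the Ruspini condition? Can any such logic go beyond polyhedra while doing so?

Theorem 3.5 answers both questions. It determines exactly which countable families of closed sets are simultaneously definable by some left-continuous t-norm. Outside the Łukasiewicz case, the only obstruction is a condition near the vertices of the cube. In particular, *any finitely many closed sets are definable by a suitable left-continuous t-norm*. So are any countably many closed subsets of the simplices $\Delta_n$. The t-norm is built from the given sets, and it is discontinuous.

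Theorem 4.4 shows that the discontinuities are necessary. If a left-continuous t-norm defines $\Delta_3$, then either it is a rational piecewise linear conjugate of the Łukasiewicz t-norm, or the discontinuities of its diagonal $x\mapsto x*x$ accumulate at 1. This settles in particular the case of continuous t-norms. For those, Aguzzoli and Marra [1] gave a different characterization of Łukasiewicz logic, in terms of separating valuations.

Our construction uses lexicographically ordered sequences, a familiar source of discontinuous t-norms [2, 6, 7, 16]. What we add is a multiplication whose carries can be prescribed almost freely without losing associativity, together with formulas that read those carries. The analysis by filters in Section 4 follows the approach of Vetterlein [17].

Section 2 recalls the background and constructs the multiplication. The two main results are proved in Sections 3 and 4.

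## 2 Preliminary Results

### 2.1 Filters and the Łukasiewicz t-norm

Let $*$ be a left-continuous t-norm. A *filter* is an upward closed submonoid $F$ of $([0,1],*)$. It is *nontrivial* if $F\ne\{1\}$, and *proper* if $0\notin F$. Write $x\sim y$ if $f*x\le y$ and $f*y\le x$ for some $f\in F$. This is a congruence for all the connectives. Its classes are intervals, and the class of 1 is $F$.

The Łukasiewicz t-norm is $x\odot y=\max(0,x+y-1)$. A *rational polyhedron* is a finite union of simplices with rational vertices. We use two known results.

**Proposition 2.1.**

(i) *A left-continuous t-norm in which the powers of every $x<1$ tend to $0$ is continuous. It is isomorphic to $\odot$ if it has zero divisors, and to the ordinary product otherwise* [8, 9].

(ii) *The $\odot$-definable sets are exactly the rational polyhedra in the unit cubes* [11, 13].

By (i), a left-continuous t-norm with no nontrivial proper filter is isomorphic to $\odot$.

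### 2.2 Words

For $D\subseteq\mathbb R$, let $D'$ be the set of limits of strictly decreasing sequences in $D$. Let $Q$ be the additive monoid generated by $\frac12$ and the numbers $\frac12+\frac1m$, $m\ge1$. Put
$$L=\{\tfrac12+q : q\in Q,\ q>0\}.$$
The generators form a countable compact set bounded away from 0, so $Q$ and $L$ are countable and closed. Since $\frac12\in Q'$, we have
$$\min L=1,\qquad \{1,2,\dots\}\subseteq L',\qquad L\subseteq Q',\qquad L+Q\subseteq L.$$
Also $Q+Q'\subseteq Q'$, and $L+L\subseteq L+Q'\subseteq L'$.

For a finite sequence $s$ in $Q$, define
$$D(s)=\begin{cases}\{0\}\cup L&\text{if $s$ has no nonzero entry,}\\ (\{0\}\cup L)\setminus\{2\}&\text{if the nonzero entries of $s$ are exactly $2,1$, in this order,}\\ Q&\text{otherwise.}\end{cases}$$
Positions in a sequence are numbered from 0. We write $x{\restriction}i=(x_0,\dots,x_{i-1})$ and $\bar a=(a,a,\dots)$.

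**Definition 2.2.** A *node* is a finite sequence $s$ with $s_i\in D(s{\restriction}i)$ at each position $i$. A *word* is either an infinite sequence all of whose prefixes are nodes, or a sequence $s\,a\,\bar\infty$ with $s$ a node and $a\in D(s)'$. The set of words, ordered lexicographically, is denoted by $W$.

The least word is $\mathbf 0=\bar0$. Smaller words will correspond to larger truth values.

**Lemma 2.3.**

(i) *If $x\in W$, $x_i<\infty$ and $\epsilon>0$, there is an eventually zero word $x'>x$ with $x'{\restriction}i=x{\restriction}i$ and $x'_i<x_i+\epsilon$.*

(ii) *$W$ is order isomorphic to $[0,1)$.*

*Proof.* (i) If $x_{i+1}<\infty$, replace $x_{i+1}$ by a larger admissible digit and continue with zeros. Otherwise $x_i\in D(x{\restriction}i)'$, and we can increase $x_i$ by less than $\epsilon$ and continue with zeros.

(ii) There is no greatest word. By (i), between any two words lies one of the countably many eventually zero words. By Cantor's characterization of the real order, it remains to find the infimum of a nonempty $X\subseteq W$.

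Start with the empty node $s$. Let $a$ be the infimum of the digits that follow $s$ in members of $X$. If it is not attained, then $a\in D(s)'$ and $\inf X=s\,a\,\bar\infty$. If it is attained only by $s\,a\,\bar\infty$, this word is $\min X$. Otherwise $sa$ is a node, and we repeat the step with $sa$. If the process never stops, the sequence it produces is $\inf X$. ∎

A word $x\ne\mathbf 0$ consists of $k$ zeros, a digit $a\in L$, and a sequence $u$. We write $x=(a\,|\,u)_k$, and call $k=\operatorname{lev}x$ its *level*, $a$ its *lead*, and $u$ its *tail*. Put $\operatorname{lev}\mathbf 0=\infty$. The least word of level $k$ is $e_k=(1\,|\,\bar0)_k$.

All tails lie in the set $T$ consisting of $Q^{\mathbb N}$, of $\bar\infty$, and of the sequences $s\,q\,\bar\infty$ with $s$ a finite sequence in $Q$ and $q\in Q'$. For a lead $a\neq2$ every such tail occurs, except that $\bar\infty$ requires $a\in L'$.

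Sums of sequences are taken coordinatewise; $T$ is closed under sums. The *cut* $[x]_m$ is obtained by replacing all digits of $x$ after position $m$ by $\infty$.

Define $\pi x=(2\,|\,\bar\infty)_k$ if $x$ has lead 2 and level $k$, and $\pi x=x$ otherwise. Let $B=\pi(W)$. For $k<j$, put $c_{kj}=2e_k+e_j$. The *pocket* $(k,j)$ is the set
$$\{c_{kj}+g : g\in B,\ \operatorname{lev}g>j\},$$
and its *end* is $[c_{kj}]_j$. Members of pockets and ends of pockets are called *exceptional*. By Definition 2.2, they are exactly the words whose first two nonzero digits are $2,1$. Pockets will serve to carry information from one level to another.

Finally, let $v=(2\,|\,u)_k$ with $u\in T$; this sequence need not be a word. Put $\iota v=[v]_j$ if the second nonzero digit of $v$ is a 1 at position $j$, and $\iota v=v$ otherwise. Then $\iota v$ is a word and lies in no pocket.

### 2.3 Multiplying words

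Call $a\in L$ a *source* if the largest integer $m$ with $a-m\in L$ is even. Exactly one of $a$ and $a+1$ is a source. If $a\in L$ is not a source, then $a-1$ is one. The integer sources are the odd positive integers. A pair $(a,b)$ is *active* if $a$ and $b$ are sources, $a+b$ is not a source, and $(a,b)\ne(1,1)$.

A *table* assigns to each level $k$ and each active pair $(a,b)$ a map $w^k_{ab}\colon T\times T\to Q^{\mathbb N}$, subject to two conditions:

- $w^k_{ab}(u,v)=w^k_{ba}(v,u)$;
- the digit $w^k_{ab}(u,v)_i$ depends only on $u{\restriction}i$ and $v{\restriction}i$.

Fix any table. We define a commutative operation $\circ$ on $B$ with unit $\mathbf 0$. For $x=(a\,|\,u)_k$ and $y=(b\,|\,v)_l$ with $k\le l$, put
$$x\circ y=\begin{cases}(a+b\,|\,u+v+w^k_{ab}(u,v))_k&\text{if $k=l$ and $(a,b)$ is active,}\\ [x+y]_l&\text{otherwise.}\end{cases}\tag{2.1}$$

Call a word *$j$-small* if it has level greater than $j$, or has level $j$ and lead 1.

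**Definition 2.4.** The commutative product $xy$ on $W$ has unit $\mathbf 0$ and is given by (2.1), with two exceptions.

(E1) If $x$ and $y$ have the same level and both have lead 1, then $xy=\iota(x+y)$.

(E2) If $x=c_{kj}+g$ lies in the pocket $(k,j)$ and $y$ is $j$-small, then $xy=c_{kj}+(g\circ\pi y)$.

The inclusions $L+L\subseteq L'$, $Q+Q'\subseteq Q'$ and $L\subseteq Q'$ show that $B$ is closed under $\circ$ and that all products are words. In (E2), the product stays in the pocket if $\operatorname{lev}y>j$. If $\operatorname{lev}y=j$, its first two nonzero digits are $2,2$, so it lies in no pocket. A product computed by (2.1) or (E1) lies in no pocket either.

In every case,
$$(xy)_i=x_i+y_i+\delta_i,\quad\text{where $\delta_i\in Q\cup\{\infty\}$ depends only on $x{\restriction}i$ and $y{\restriction}i$.}\tag{2.2}$$
Indeed, if either prefix is zero we take $\delta_i=0$. Otherwise the prefixes determine the levels and the leads. They also determine whether (E2) applies, except that a pocket may be indistinguishable from its end, for which both sides of (2.2) are $\infty$. Each cut at a position $m$, including those made by $\iota$ and $\pi$, is decided by the digits up to $m$ and affects only later digits. The table has the required dependence by definition. The same reasoning gives (2.2) for $\circ$.

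**Lemma 2.5.** *The operations $\circ$ on $B$ and $\cdot$ on $W$ are associative.*

*Proof.* We may assume that the three factors $x,y,z$ differ from $\mathbf 0$. Let $k$ be their least level. We treat $B$ first.

*Case 1: all three have level $k$.* The product of any two has tail $\bar\infty$ or a lead that is not a source. So every bracketing gives $[x+y+z]_k$.

*Case 2: $x,y$ have level $k$, and $z$ has level $l>k$.* By (2.2),
$$x\circ(y\circ z)=x\circ[y+z]_l=[(x\circ y)+z]_l=(x\circ y)\circ z.$$
The same holds with $x$ and $y$ interchanged.

*Case 3: only $x$ has level $k$.* Every bracketing gives $[x+y+z]_m$, where $m=\min(\operatorname{lev}y,\operatorname{lev}z)$.

Now consider $W$. We have $\pi(xy)=\pi x\circ\pi y$. This is clear if $xy$ has lead 2. Otherwise (2.1) applies, and the tail of a factor with lead 2 does not affect the result. Hence all bracketings of $x,y,z$ have the same image under $\pi$, and they coincide unless their common lead is 2. Two cases remain.

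*Case 4: $x,y$ have level $k$ and lead 1, and $z$ has level $l>k$.* Put $v=x+y$. Then $(xy)z=[\iota v+z]_l$ and $x(yz)=y(xz)=\iota[v+z]_l$. If $\iota$ cuts $v$ at a position $j<l$, both equal $[v]_j$. Otherwise both equal $[v+z]_l$.

*Case 5: $x$ has level $k$ and lead 2, and $y,z$ have greater levels.* Put $m=\min(\operatorname{lev}y,\operatorname{lev}z)$. It suffices to show $(xy)z=x(yz)$ for all such $y,z$. If $x$ lies in no pocket, neither does $xy$, and both sides equal $[x+y+z]_m$. So let $x=c+g$ lie in the pocket $(k,j)$, where $c=c_{kj}$. Note that $yz$ is $j$-small exactly when $y,z$ are both $j$-small and one of them has level greater than $j$.

Suppose $yz$ is $j$-small. Then $x(yz)=c+(g\circ\pi y\circ\pi z)$. If $\operatorname{lev}y>j$, two applications of (E2) give the same value for $(xy)z$. If $\operatorname{lev}y=j$, then $xy$ lies in no pocket and $l=\operatorname{lev}z>j$. Hence
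$$(xy)z=[c+(g\circ y)+z]_l=c+\big((g\circ y)\circ\pi z\big),$$
as required.

Suppose $yz$ is not $j$-small. Then $m\le j$ and $x(yz)=[x+y+z]_m$. If $y$ is not $j$-small, both multiplications in $(xy)z$ are cuts, and they give this value. If $y$ is $j$-small, then $xy$ agrees with $x+y$ through position $j$, and $\operatorname{lev}z=m$. Moreover, either $xy$ lies in no pocket, or it lies in the pocket $(k,j)$ and $z$ is not $j$-small. Thus $(xy)z=[xy+z]_m=[x+y+z]_m$. ∎

**Lemma 2.6.** *The product on $W$ is monotone and preserves nonempty infima in each argument. If $x<x'$ first differ at position $i$ and $(x'y)_i<\infty$, then $xy<x'y$.*

*Proof.* Let $x<x'$ first differ at $i$. By (2.2), $xy$ and $x'y$ agree before $i$. If $y_i+\delta_i=\infty$ they are equal, and otherwise $(xy)_i<(x'y)_i$. This proves monotonicity and the last assertion.

Let $x=\inf X$ and $z>xy$, and let $i$ be the first position where $z$ and $xy$ differ. Then $x_i<\infty$. By Lemma 2.3(i) and (2.2), some $x'>x$ satisfies $x'y<z$. Some member of $X$ lies below $x'$, so $z$ is not a lower bound of $Xy$. ∎

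Consequently the residual
$$x\Rightarrow y=\min\{z : xz\ge y\}$$
exists, and it is at most $y$.

## 3 Defining Closed Sets

A *term* is an expression built from variables by $\cdot,\Rightarrow,\min,\max$. Products bind more tightly than $\Rightarrow$. Every term takes the value $\mathbf 0$ when all its variables do. We shall use terms to encode a tuple of words in a single tail, and then let the table test that tail.

At every level, fix the following entries of the table, together with their symmetric counterparts:
$$w_{1a}=\bar0\ \text{ and }\ w_{3a}=\bar a\ \text{ for all sources }a>1,\qquad w_{5,7}=\bar0,\qquad w_{5,9}=\bar1,$$
$$w_{5,11}(u,v)=\big(0,N(u_0,v_0),N(u_1,v_1),\dots\big).$$
Here $N\colon(Q\cup\{\infty\})^2\to\mathbb N$ is a fixed injection. The *test entries* $w^k_{5,13+2p}$, for $p\in\mathbb N$, are left open for now. All remaining entries are $\bar0$.

Consider the following terms, in which $\varepsilon$ abbreviates $\varepsilon(z)$:
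$$\begin{aligned}
\varepsilon(z)&=(z^3\Rightarrow z^6)\Rightarrow z^3, & t(z)&=\varepsilon^3\Rightarrow\varepsilon^3z,\\
\alpha(z)&=t(z)\Rightarrow\varepsilon z, & \beta(z)&=(\varepsilon^4\Rightarrow\varepsilon^3z)\Rightarrow z,\\
\gamma(z)&=\max(\alpha(z),\beta(z)), & \lambda(z)&=\gamma\big(t(z)\,t(\varepsilon^3)\big),\\
\chi(x,y)&=x^3\Rightarrow x^4y, & \eta(z)&=\chi\big(t(z)\Rightarrow z,\ t(z)\big)\Rightarrow z.
\end{aligned}$$
The next lemma shows that $\varepsilon$ reads the level, $\gamma$ the tail, $\lambda$ the lead, and $\eta$ the content of a pocket.

**Lemma 3.1.** *Let $z=(a\,|\,u)_l$. The following hold for every choice of the test entries.*

(i) *$z^3=(3a\,|\,\bar\infty)_l$, $\ \varepsilon(z)=e_l$, and $t(z)=(a\,|\,\bar0)_l$.*

(ii) *If $z$ is not exceptional, then $\gamma(z)=(1\,|\,u)_l$. If $z$ lies in the pocket $(l,j)$ or is its end, then $\gamma(z)=e_l+e_j$.*

(iii) *$\lambda(z)$ equals $e_l$ if $a=1$, $\ (1\,|\,\bar a)_l$ if $a>1$ is a source, and $(1\,|\,\bar\infty)_l$ otherwise.*

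(iv) *$\chi(e_j,(2\,|\,\bar0)_l)=c_{lj}$ for $j>l$.*

(v) *If $z$ is the end of the pocket $(l,j)$, then $\eta(z)=e_j$. If $z=c_{lj}+g$ lies in that pocket, then $\eta(z)=\min\pi^{-1}(g)$ and $z=c_{lj}\,\eta(z)$. In neither case is $\eta(z)$ exceptional.*

*Proof.* (i) The formula for $z^3$ follows as in Case 1 of Lemma 2.5. A word $(b\,|\,\bar\infty)_l$ is unchanged when multiplied by a word of greater level. Its product with $(b'\,|\,v)_l$ is $(b+b'\,|\,\bar\infty)_l$. Hence $z^3\Rightarrow z^6=(3a\,|\,\bar0)_l$. Multiplying this word by one of greater level leaves digit $l+1$ finite, while multiplying it by $e_l$ increases its lead. So $\varepsilon(z)=e_l$, and the formula for $t(z)$ follows.

(ii) Put $s=\varepsilon^4\Rightarrow\varepsilon^3z$, so that $\beta(z)=s\Rightarrow z$. If $a=1$, then $s=\mathbf 0$, so $\beta(z)=z$ and $\alpha(z)=e_l\Rightarrow e_lz\le z$. If $a>1$, then $s=(b\,|\,\bar0)_l$, where $b$ is the least element of $L$ with $b\ge a-1$.

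Let $a>1$ be a source. Since $w_{1a}=\bar0$, we have $e_lz=(a+1\,|\,u)_l$ and $t(z)\,(1\,|\,v)_l=(a+1\,|\,v)_l$. Thus $\alpha(z)=(1\,|\,u)_l$. Either $b>a-1$, or $b=a-1$ is not a source. In both cases $se_l\ge z$, so $\beta(z)\le e_l$.

Let $a$ not be a source. Then $\alpha(z)=e_l$, and $b=a-1$ is a source. If $a\ne2$, then $s\,(1\,|\,v)_l=(a\,|\,v)_l$, so $\beta(z)=(1\,|\,u)_l$. If $a=2$, then $\beta(z)=(1\,|\,v)_l$ for the least $v$ with $\iota(2\,|\,v)_l\ge z$. This gives $v=u$ when $z$ is not exceptional, and $\beta(z)=e_l+e_j$ otherwise.

(iii) This follows from (i), (ii) and the entries $w_{13}$ and $w_{3a}$.

(iv) The word $e_j^3$ is not $j$-small, so
$$e_j^3\,c_{lj}=[2e_l+4e_j]_j=e_j^4\,(2\,|\,\bar0)_l.$$
A word smaller than $c_{lj}$ first differs from it at a position at most $j$. By Lemma 2.6, it gives a strictly smaller product.

(v) Here $t(z)=(2\,|\,\bar0)_l$ and $t(z)\Rightarrow z=e_j$, so $\eta(z)=c_{lj}\Rightarrow z$ by (iv). For $\operatorname{lev}y>j$ we have $c_{lj}y=c_{lj}+\pi y$, which is below the end of the pocket. The word $c_{lj}e_j=c_{lj}+e_j$ is above the end. The two formulas follow. Finally, $\min\pi^{-1}(g)$ is either $g$ itself or a word $(2\,|\,\bar0)_m$, so it is not exceptional. ∎

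Fix a level $k$. A *register* is a word $(1\,|\,u)_k$. To move information into registers, put
$$\tau(y)=\gamma\big(y\,\chi(\varepsilon(y),e_k^2)\big),$$
a term in $y$ and $e_k$. Since $e_k^2=(2\,|\,\bar0)_k$, we obtain
$$\tau(\mathbf 0)=e_k,\qquad \tau\big((1\,|\,v)_k\big)=(1\,|\,v)_k,\qquad \tau\big((1\,|\,v)_l\big)=e_k+(2\,|\,v)_l\quad(l>k).\tag{3.1}$$
Indeed, the values of $\chi$ in these three cases are $(2\,|\,\bar0)_k$, $(3\,|\,\bar0)_k$ and $c_{kl}$. In the last case (E2) gives $y\,c_{kl}=c_{kl}+y$, which is not exceptional.

For a word $x$ of level at least $k$, let
$$R(x)=\big(\tau\gamma(x^3),\ \tau\lambda(x),\ \tau\lambda(\varepsilon(x)^3x),\ \tau\gamma(x)\big).$$
This is a quadruple of registers. A *$k$-code* of $x$ is an 8-tuple of registers that begins with $R(x)$ and, if $x$ is exceptional, ends with $R(\eta(x))$. Since $\eta(x)\le x$, the tuple $(R(x),R(\eta(x)))$ is always a $k$-code of $x$. By Lemma 3.1 and (3.1), the set of $k$-codes of $x$ does not depend on the test entries.

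The *prefix topology* on sequences is the product of the discrete topologies on digits. For words, prefix convergence implies convergence in the order topology. By (2.2), the product is continuous in the prefix topology.

**Lemma 3.2.** *Let $x,x^{(1)},x^{(2)},\dots$ be words of level at least $k$. If $k$-codes of the $x^{(\nu)}$ converge to a $k$-code of $x$ in the prefix topology, then $x^{(\nu)}\to x$ in that topology.*

*Proof.* Suppose first that $x$ is not exceptional. In this case we use only $R(x^{(\nu)})\to R(x)$.

The first component of $R$ is $e_k$ for the word $\mathbf 0$. For a word of level $l$, its last finite digit is at position $l$. Hence, if $x=\mathbf 0$, the levels of the $x^{(\nu)}$ tend to infinity and we are done. If $x=(a\,|\,u)_l$, then $x^{(\nu)}$ eventually has level $l$.

Exactly one of $a$ and $a+3$ is a source. By Lemma 3.1(iii), the digits at position $l+1$ of the second and third components therefore determine $a$. So $x^{(\nu)}$ eventually has lead $a$.

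The fourth component gives $\gamma(x^{(\nu)})\to(1\,|\,u)_l$. The map $\gamma$ always preserves the tail up to and including its first nonzero digit. This settles the case $u=\bar0$. If $u\ne\bar0$, it shows that $x^{(\nu)}$ is eventually not exceptional, and then $\gamma$ preserves its whole tail.

Now let $x$ lie in the pocket $(l,j)$ or be its end. The same argument shows that $x^{(\nu)}$ eventually lies in this pocket or is its end. Thus $R(\eta(x^{(\nu)}))\to R(\eta(x))$. Since $\eta(x)$ is not exceptional, the first part gives $\eta(x^{(\nu)})\to\eta(x)$. By Lemma 3.1(v), the end is distinguished from the pocket by its $\eta$-value having level $j$. So if $x$ is the end, then eventually $x^{(\nu)}=x$. Otherwise, eventually $x^{(\nu)}=c_{lj}\,\eta(x^{(\nu)})$, and this tends to $c_{lj}\,\eta(x)=x$. ∎

**Proposition 3.3.** *For $p\in\mathbb N$, let $S_p\subseteq W^{m_p}$, with $m_p\ge1$, be closed in the product of the order topologies and contain $(\mathbf 0,\dots,\mathbf 0)$. The test entries can be chosen so that each $S_p$ is the solution set of an equation between terms.*

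*Proof.* Fix $k$ and identify registers with their tails. Put $t_i=t(e_k^i)=(i\,|\,\bar0)_k$. For a register $y=(1\,|\,u)_k$ and odd $i\ge3$, let
$$y^{[i]}=e_k\Rightarrow t_iy=(i\,|\,u)_k.$$
For registers $y,z$ and odd $i\ge7$, define
$$y\oplus_iz=\gamma(y^{[5]}z^{[i]}),\qquad y\ominus z=z^{[3]}\Rightarrow t_3y.$$
These are terms in $y,z,e_k$, and the same terms serve for all $k$. On tails, they are given by
$$u\oplus_iv=u+v+w^k_{5i}(u,v),\qquad u\ominus v=\min\{v'\in T : v+v'\ge u\}.$$

The tail $(u\oplus_9u)\ominus u$ has digit $u_i+1$ wherever $u_i$ is finite, and digit 0 elsewhere. This defines a topological embedding $T\to Q^{\mathbb N}$ for the prefix topologies. For $u,v\in Q^{\mathbb N}$ we have
$$(u\oplus_{11}v)\ominus(u\oplus_7v)=w_{5,11}(u,v),$$
which defines a topological embedding $Q^{\mathbb N}\times Q^{\mathbb N}\to Q^{\mathbb N}$. Composing these maps, we obtain for each $m$ a topological embedding $J\colon T^{8m}\to Q^{\mathbb N}$. It is computed by a term in $e_k$ and its arguments, and it does not depend on the test entries.

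Write $m=m_p$. Let $C_{pk}\subseteq Q^{\mathbb N}$ be the prefix closure of the set of all $J(\kappa_1,\dots,\kappa_m)$, where $(x_1,\dots,x_m)\in S_p$, each $x_i$ has level at least $k$, and $\kappa_i$ is a $k$-code of $x_i$. This set does not depend on the test entries either. We may therefore define
$$w^k_{5,13+2p}(u,v)_i=\begin{cases}0&\text{if $u{\restriction}i$ is a prefix of a member of $C_{pk}$,}\\1&\text{otherwise.}\end{cases}$$
Since $C_{pk}$ is closed, a tail $u\in Q^{\mathbb N}$ satisfies $u\oplus_{13+2p}\bar0=u$ exactly when $u\in C_{pk}$.

In all the terms above, replace $e_k$ by the term $e=\varepsilon(\max(x_1,\dots,x_m))$. Put
$$K=J\big(R(x_1),R(\eta(x_1)),\dots,R(x_m),R(\eta(x_m))\big),$$
and consider the equation
$$K\oplus_{13+2p}e=K.$$
It holds at $(\mathbf 0,\dots,\mathbf 0)$. At any other tuple we have $e=e_k$, where $k$ is the least level in the tuple, and the equation says that $K\in C_{pk}$. This is true on $S_p$. Conversely, if $K\in C_{pk}$, then Lemma 3.2 and the fact that $J$ is an embedding show that the tuple is a limit of members of $S_p$. Hence it belongs to $S_p$. ∎

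We can now state the condition near the vertices.

**Definition 3.4.** Let $0<r<1$. A set $S\subseteq[0,1]^n$ is *$r$-stable* if, whenever $x\in S$ has all its coordinates in $\{0\}\cup(r,1]$, the vertex obtained by replacing the nonzero coordinates of $x$ by 1 also lies in $S$.

**Theorem 3.5.** *Let $\mathscr S$ be a countable family of closed subsets of unit cubes of arbitrary finite dimensions. The following are equivalent.*

(i) *There is a left-continuous t-norm $*$ for which every member of $\mathscr S$ is $*$-definable.*

(ii) *At least one of the following holds.*

- (a) *For some $r\in(0,1)$, every member of $\mathscr S$ is $r$-stable.*
- (b) *Some increasing homeomorphism of $[0,1]$, applied coordinatewise, maps every member of $\mathscr S$ onto a rational polyhedron.*

*Moreover, under* (a) *the t-norm can be chosen discontinuous.*

*Proof.* (i) ⇒ (ii). If $*$ has no nontrivial proper filter, then (b) holds by Proposition 2.1. Otherwise, choose a proper filter $F$ containing some $(r,1]$. Let $\varphi$ define $S$, let $x\in S$ be as in Definition 3.4, and let $v$ be the associated vertex. Then $x_i\sim v_i$ for all $i$, so $\varphi(v)\in F$. Since $\varphi(v)\in\{0,1\}$, we get $v\in S$. (A similar argument for continuous t-norms appears in [1].)

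(b) ⇒ (i). Transport $\odot$ along the homeomorphism and use Proposition 2.1(ii).

(a) ⇒ (i). Let $A$ consist of $\{0,1,2\}\times W$, ordered lexicographically, and a greatest element $\bot$. We call $\{i\}\times W$ *layer $i$*. By Lemma 2.3, there is an order-reversing bijection $\theta\colon A\to[0,1]$ that maps layer 0 onto $(r,1]$. We fix $\theta$ before choosing the test entries.

Each tuple in $A^n$ has a *type* $\sigma\in\{0,1,2,\bot\}^n$, which records where its coordinates lie. For $S\in\mathscr S$, take the tuples of type $\sigma$ in $\theta^{-1}(S)$, delete the coordinates equal to $\bot$, and forget the layers. This gives a closed set $S_\sigma\subseteq W^m$. We list the following sets.

- If 1 or 2 occurs in $\sigma$, we list $(\{e_0\}\times S_\sigma)\cup\{(\mathbf 0,\dots,\mathbf 0)\}$.
- Otherwise, we list $S_\sigma$, provided it is nonempty and $m\ge1$. It contains $(\mathbf 0,\dots,\mathbf 0)$ by $r$-stability.

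Apply Proposition 3.3 to this countable list. Then define a product on $A$, with $\bot$ absorbing, by
$$(i,g)(j,h)=\begin{cases}\bot&\text{if }i+j>2,\\(2,\,ghe_0)&\text{if }i=j=1,\\(i+j,\,gh)&\text{otherwise.}\end{cases}$$
It is commutative and has unit $(0,\mathbf 0)$. It is associative, because a triple product other than $\bot$ acquires the factor $e_0$ exactly when two of its factors lie in layer 1. By Lemma 2.6, it is monotone and preserves nonempty infima.

Hence $\theta$ transports this product to a left-continuous t-norm $*$, and its residual to the residuum of $*$. We have $r*r<r$, while $x*x>r$ for $x>r$. So $*$ is discontinuous.

Under $\theta$, an equation $s=s'$ is expressed by the formula $(s\to s')\wedge(s'\to s)$. The connectives $\wedge$ and $\vee$ yield finite intersections and unions of definable sets. It therefore suffices to describe, by finitely many equations, the tuples of each type in $\theta^{-1}(S)$.

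Put $d_i=(i,\mathbf 0)$ and $\neg x=x\Rightarrow\bot$. Direct computation gives the following values.

| $x$ | $\neg x$ | $\neg\neg x$ | $\neg(x^2)$ |
|---|---|---|---|
| in layer 0 | $\bot$ | $d_0$ | $\bot$ |
| in layer 1 | $d_2$ | $d_1$ | $d_1$ |
| in layer 2 | $d_1$ | $d_2$ | $d_0$ |
| $\bot$ | $d_0$ | $\bot$ | $d_0$ |

Thus $x$ lies in layer 0 if and only if $\neg x=\bot$. It lies in layer 1 if and only if $\neg\neg x=\neg(x^2)$, and in layer 2 if and only if $\neg x$ lies in layer 1. So each type is described by equations.

Layer 0 is a copy of $W$ with the same product and residual. If $\sigma\in\{0,\bot\}^n$, we add the equation for $S_\sigma$ from Proposition 3.3; the cases that were not listed are trivial. Suppose instead that some coordinate lies in layer 1 or 2. Its negation and double negation supply $d_1$ and $d_2$, and then
$$d_2\Rightarrow d_1^2=(0,e_0),\qquad d_i\Rightarrow(i,g)=(0,g).$$
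Substituting these terms into the equation for $(\{e_0\}\times S_\sigma)\cup\{(\mathbf 0,\dots,\mathbf 0)\}$ expresses membership in $S_\sigma$. ∎

**Corollary 3.6.** *Any finitely many closed subsets of unit cubes are $*$-definable for a single left-continuous t-norm $*$.*

*Proof.* A closed set misses a neighbourhood of each vertex that it does not contain. So it is $r$-stable for all $r$ close enough to 1. ∎

Our second corollary returns to partitions. It applies, for example, to the collection of all continuous piecewise polynomial Ruspini partitions with rational knots and coefficients.

**Corollary 3.7.** *Let $\mathscr P$ be a countable collection of Ruspini partitions consisting of continuous functions. There is a discontinuous, left-continuous t-norm $*$ with the following properties.*

(i) *It expresses the Ruspini condition for every $n$.*

(ii) *For each $P\in\mathscr P$, a single formula $\alpha_P$ defines $\operatorname{ran}P$. Hence $\Theta_P$ consists of the semantic consequences of $\alpha_P$ over $*$, and it determines $\operatorname{ran}P$.*

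(iii) *The relations $x+y=z$ and $xy=z$ on $[0,1]$, for ordinary addition and multiplication, are $*$-definable.*

(iv) *For each $n$ there is a formula $\upsilon_n(X_0,\dots,X_n)$ such that every closed subset of $[0,1]^n$ equals $\{x : \upsilon_n(c,x)=1\}$ for some $c\in[0,1]$.*

*Proof.* A point of $\Delta_n$ with coordinates in $\{0\}\cup(\frac12,1]$ is a vertex. So all subsets of $\Delta_n$ are $\frac12$-stable. The ranges in (ii) are compact, and the two sets in (iii) are closed and $\frac12$-stable.

For (iv) we use the usual universal closed set. Let $O_0,O_1,\dots$ be a base of $[0,1]^n$, and let $h\colon\{0,1\}^{\mathbb N}\to[\frac14,\frac12]$ be a topological embedding. The set
$$U_n=\{(h(b),x) : x\notin O_i\text{ whenever }b_i=1\}$$
is closed and vacuously $\frac12$-stable. Every closed subset of $[0,1]^n$ is one of its sections. Now apply Theorem 3.5 to all these sets together. ∎

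## 4 Ruspini Partitions and t-Norms with Diagonal Continuous near 1

In the next three lemmas, $*$ is a left-continuous t-norm and $\varphi(X,Y,Z)$ is a formula that defines $\Delta_3$.

**Lemma 4.1.** *Every nontrivial filter has only countably many congruence classes. Moreover, $*$ has no idempotent in $(0,1)$.*

*Proof.* Let $F$ be a nontrivial filter. Call a point *rigid* if its class is a singleton. Only countably many classes are not singletons, so the set $E$ of their endpoints is countable.

Let $u$ be rigid. Then $f*u=u=f\to u$ for all $f\in F$. If $f*v\le v'$ with $f\in F$, it follows that
$$u*v\le u*v',\qquad u\to v\le u\to v',\qquad v'\to u\le v\to u.$$
Hence $u*v$, $u\to v$ and $v\to u$ depend only on the class of $v$. The first is fixed by every map $x\mapsto f*x$ with $f\in F$, so it is least in its class. The other two are fixed by every map $x\mapsto f\to x$, so they are greatest in their classes. Each of the three is therefore rigid or in $E$.

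Fix $c\in[0,1)$. *We claim that only countably many rigid $y\le1-c$ have $1-c-y$ non-rigid.* Take such a $y$, and let $C$ be the class of $1-c-y$. For every formula $\psi$, the function $z\mapsto\psi(c,y,z)$ on $C$ takes its values in one class. We show by induction that it is of one of two kinds:

1. constant with a rigid value;
2. given by a formula in $z$ with parameters from $E\cup\{c\}$.

This holds for atomic formulas, and the second kind is closed under the connectives. If one argument of $*$ or $\to$ is of the first kind, the preceding paragraph applies. If one argument of $\wedge$ or $\vee$ is of the first kind, the result coincides with one fixed argument throughout $C$. This completes the induction.

The function $\varphi(c,y,\cdot)$ takes value 1 at exactly one point of $C$, namely $1-c-y$. It is therefore of the second kind. There are only countably many choices of $C$ and of a function of that kind, which proves the claim.

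Choose $\epsilon\in(0,1)$ with $(1-\epsilon,1]\subseteq F$. The claim with $c=0$ shows that $(0,\epsilon)$ contains only countably many rigid points. Every $y_0\in(0,1)$ has a neighbourhood that is mapped into $(0,\epsilon)$ by $y\mapsto1-c-y$, for a suitable $c$. By the claim, this neighbourhood also contains only countably many rigid points. So there are only countably many classes.

Finally, suppose $e\in(0,1)$ is idempotent. The classes of the filter $[e,1]$ are the closed intervals $[e*x,\,e\to x]$, and there are at least two of them. This contradicts Sierpiński's theorem [15] that a continuum has no nontrivial countable partition into closed sets. ∎

It follows that every nontrivial proper filter has the form $(b,1]$, since a least element would be idempotent.

**Lemma 4.2.** *If there is a least nontrivial filter, then $*$ is isomorphic to $\odot$.*

*Proof.* By Proposition 2.1, it suffices to show that this filter $F$ is not proper. Suppose $F=(b,1]$. Every element of $F\setminus\{1\}$ generates $F$. Apply Proposition 2.1(i) to $F$ with a zero adjoined. It yields a decreasing bijection $s\mapsto f_s$ from $[0,\infty)$ onto $F$ with $f_s*f_t=f_{s+t}$.

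We introduce linear coordinates on the classes. They are essentially those of Vetterlein [17]; we include the argument.

Let $x$ lie in a class $C$. The map $s\mapsto f_s*x$ is nonincreasing and right-continuous. Suppose its left limit $y$ at some $t>0$ exceeded $f_t*x$. Then for small $\delta>0$,
$$f_t*x<f_\delta*y\le f_\delta*f_{t-\delta}*x=f_t*x,$$
which is absurd. So the map is continuous, and its image is $\{y\in C : y\le x\}$. A value taken twice is fixed by some $f_s\ne1$, hence by all of $F$, and so equals $\min C$. Thus the map decreases strictly until it reaches $\min C$, if it ever does.

Measure the distance from $x$ to $y\le x$ by the least $s$ with $f_s*x=y$. This distance is additive. It gives a decreasing homeomorphism $\xi$ of $C$ onto a real interval such that
$$\xi(f_s*x)=\min(\xi(x)+s,\ M_C).$$
Here $M_C=\xi(\min C)$ if $C$ has a least element, and $M_C=\infty$ otherwise.

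Let $C,D,H$ be classes with $C*D\subseteq H$. Either $x*y=\min H$ throughout $C\times D$, or there is a constant $\kappa$ such that
$$\xi(x*y)=\min(\xi(x)+\xi(y)+\kappa,\ M_H)\quad\text{on }C\times D.$$
Indeed, a pair whose product is not $\min H$ determines $\kappa$, and associativity gives the formula for all smaller pairs. Any two pairs have a common upper bound, so one constant serves for all.

In these coordinates, $*$ is therefore definable with parameters in $(\mathbb R,+,<)$ on each product of classes. So is $\to$, because the classes of $x$ and $y$ determine the class of $x\to y$, and $x\to y$ is the greatest $z$ in that class with $x*z\le y$. By induction the same holds for every formula.

By Lemma 4.1, some $q\in(0,1-b)$ is interior to its class $D$. Put $c=1-b-q$. For $x\in F$ close to $b$, the equation $\varphi(x,y,c)=1$ has the unique solution $y=q+b-x$, which lies in $D$. Thus $\xi(y)$ is a strictly monotone function of $\xi(x)$, definable in $(\mathbb R,+,<)$. As $x\downarrow b$, we have $\xi(x)\to\infty$, while $\xi(y)$ tends to the finite value $\xi(q)$. But by quantifier elimination [10], every function definable in $(\mathbb R,+,<)$ is eventually affine. This is a contradiction. ∎

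Call a homeomorphism of $[0,1]$ *rational piecewise linear* if it consists of finitely many affine pieces with rational coefficients.

**Lemma 4.3.** *If $g$ is an isomorphism from $*$ to $\odot$, then $g$ is rational piecewise linear.*

*Proof.* Put $u=g^{-1}$. By Proposition 2.1(ii), the set
$$K=\{a\in[0,1]^3 : u(a_1)+u(a_2)+u(a_3)=1\}$$
is a rational polyhedron. It is homeomorphic to $\Delta_3$, so it is a finite union of rational triangles. Any two coordinates on $K$ determine the third. Hence each triangle lies in a plane $p_1a_1+p_2a_2+p_3a_3=p_0$ with $p_1,p_2,p_3$ nonzero and rational.

Near an interior point of a triangle, vary $a_1$ while keeping $a_3$ fixed. For small $\delta$ this gives
$$u(a_1+\delta)-u(a_1)=u(a_2)-u(a_2-p_1\delta/p_2).$$
The pair $(a_1,a_2)$ ranges over an open set, so the left side is locally independent of $a_1$. Since $u$ is continuous, it is affine near $a_1$. It is then also affine near $a_2$, and the two slopes have the rational ratio $p_1/p_2$.

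The first coordinates of interior points of the triangles cover $[0,1]$, apart from finitely many rational numbers. So $u$ has finitely many affine pieces, with rational breakpoints. Given any piece, consider the points of $K$ with $a_1$ inside that piece and $a_2$ inside the leftmost piece. They form a nonempty open subset of $K$, which meets the interior of a triangle. Thus all slopes are rational multiples of the leftmost one. Since $u(0)=0$ and $u(1)=1$, all slopes are rational. Hence $u$, and therefore $g$, is rational piecewise linear. ∎

We can now prove the second main result.

**Theorem 4.4.** *Let $*$ be a left-continuous t-norm whose diagonal $x\mapsto x*x$ is continuous on some interval $(1-\epsilon,1)$. The following are equivalent.*

(i) *$*$ expresses the Ruspini condition for some $n\ge3$.*

(ii) *$*$ expresses the Ruspini condition for every $n$.*

(iii) *There is an increasing rational piecewise linear homeomorphism $g$ of $[0,1]$ with $x*y=g^{-1}(g(x)\odot g(y))$.*

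*Moreover, when these hold, the $*$-definable sets are exactly the rational polyhedra in the unit cubes.*

*Proof.* (iii) ⇒ (ii). Applied coordinatewise, $g$ and $g^{-1}$ preserve rational polyhedra. Proposition 2.1(ii) gives the last assertion of the theorem, and hence (ii).

(ii) ⇒ (i) is immediate.

(i) ⇒ (iii). Substituting $\bot$ for all but three variables gives a formula that defines $\Delta_3$. By Lemmas 4.2 and 4.3, it suffices to find a least nontrivial filter.

Suppose there is none. Then the intersection of all nontrivial filters is $\{1\}$. So there are filters $(b,1]$ with $b<1$ arbitrarily close to 1. For such $b>0$, Lemma 4.1 gives $b*b<b$, whereas $x*x>b$ for all $x>b$. The diagonal is therefore discontinuous at each such $b$, contrary to the hypothesis. ∎

The bound $n\ge3$ is sharp. The nilpotent minimum t-norm has negation $1-x$, so it defines $\Delta_2$, and its diagonal is the identity on $(\frac12,1]$. The hypothesis on the diagonal cannot be dropped, by Corollary 3.7.

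**Corollary 4.5.** *There are left-continuous t-norms that define both $\Delta_3$ and the range of the partition $\{(1-x)^2,\,2x(1-x),\,x^2\}$. The diagonal of every such t-norm has discontinuities accumulating at 1.*

*Proof.* Existence follows from Corollary 3.7. The range is an arc of a parabola, so it is not a polyhedron. The second assertion now follows from Theorem 4.4. ∎
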